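# Minimax Rates and a Sharp Coverage Threshold for Average-Reward Offline RL Without Data at Every State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in average-reward MDPs when some states have no data, as is unavoidable in large state spaces. The known guarantee that depends only on the target policy needs samples from every state. We determine what can be learned without this requirement, assuming only that the target policy has hitting radius or mixing time at most $T$. Under standard single-policy concentrability, tabular MDPs remain learnable by a parameter-free algorithm, but the sample complexity is $\exp(\widetilde\Theta(T/\varepsilon))$. For a general model class $\mathcal M$, no bound polynomial in $\log|\mathcal M|$ is possible. Both obstacles persist if the data also cover $T-1$ deviations from the target policy, and both disappear at exactly $T$ deviations. There the tabular rate jumps from about $1/\log n$ to $n^{-1/2}$. Model classes also become learnable: for fixed $T$ and number of actions, the minimax sample complexity is $\widetilde\Theta(C\log|\mathcal M|/\varepsilon^{T+1})$, where $C$ is the coverage coefficient.

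## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy given only logged experience. For discounted and finite-horizon problems, it is enough for the data to cover a single good policy. Under this *single-policy concentrability* assumption, pessimistic algorithms converge at rate $n^{-1/2}$ in the sample size. Moreover, the number of states can be replaced by the log-size of a hypothesis class.

The average-reward setting is different. The learned policy runs forever, so it may eventually reach states that the data never showed. Zurek, Zamir and Chen (2025) made this precise. They proved the first guarantee involving complexity measures of the target policy alone. It assumes *transient coverage*, meaning $\widetilde O(T_{\rm hit}^2)$ samples of the target's action at every state, where $T_{\rm hit}$ is the target's hitting radius. They also showed that covering only the stationary distribution can fail, using examples in which the number of actions grows with the dataset.

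Data at every state is out of reach when there are more states than samples. Their paper therefore ends with two questions: whether this requirement can be circumvented, and whether single-policy guarantees extend to function approximation. We answer both, for tabular MDPs and for general finite model classes.

### 1.1 Our contributions

Informally, the data have *coverage depth* $j$ if they cover the target policy even when $j$ of its actions are replaced by random ones. Depth $0$ is ordinary single-policy concentrability. No depth requires the dataset to contain every state.

Suppose the target has hitting radius or mixing time at most $T$. The table gives the minimax suboptimality for two actions and fixed $T$. The coverage coefficient and the size of the problem ($S$ or $\log|\mathcal M|$) may be $O(\log n)$.

| | depth $j<T$ | depth $j\ge T$ |
|---|---|---|
| Tabular | $1/\log n$, up to a $\log\log n$ factor | $\widetilde\Theta(n^{-1/2})$ |
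| Finite model class | $\Theta(1)$ | $\widetilde\Theta(n^{-1/(T+1)})$ |

First, this shows what the standard assumption provides. With $S$ states and $A$ actions, an efficient parameter-free algorithm has suboptimality roughly
$$\frac{T\log(SA)}{\log n},$$
and no algorithm improves on $T\log A/\log n$. Learning without transient data is thus possible, but exponentially expensive in $1/\varepsilon$.

Second, depth $T$ is exactly what polynomial rates require. At this depth we obtain what is, to our knowledge, the first guarantee under general function approximation that depends neither on $S$ nor on a mixing or span bound for all policies.

Third, under function approximation $T$ enters the *exponent* of the optimal rate, and no larger depth removes it.

### 1.2 Related work

We begin with average-reward offline RL. Ozdaglar et al. (2024) and Gabbianelli et al. (2023) allow function approximation and single-policy coverage, but need a mixing time or span bound for all policies. Lee and Ryu (2025) treat weakly communicating MDPs under all-policy coverage. Lee, Ryu and Aggarwal (2026) learn from one trajectory that visits every state-action pair of the communicating class. The closest work is Zurek, Zamir and Chen (2025). Our lower bounds build on their idea of a rare, unobserved transition into a region the learner cannot quickly leave.

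Outside the average-reward setting, single-policy guarantees appear in Rashidinejad et al. (2022), Xie et al. (2021) and Uehara and Sun (2022). Our second algorithm adds a pruning step to the likelihood-based pessimism of the last paper. Our coverage coefficient is of the type used by Munos (2007), restricted to few deviations from one policy. In imitation learning, Laskey et al. (2017) inject noise into demonstrations, and Foster et al. (2024) use variance-sensitive Hellinger bounds related to our Lemma A.2.

Finally, two ideas come from evolutionary game theory. Ellison (2000) compares the number of mistakes needed to leave a set with the number needed to return to it, and our threshold is a statistical counterpart of that comparison. Transition probabilities that are exponential in payoffs are used by Pradelski and Young (2012), as in simulated annealing. These works do not concern learning from a fixed dataset.

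## 2 Background and problem setup

### 2.1 Background

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of $S$ states and $A\ge2$ actions, a kernel $P$ with rows $P_{sa}$, and a known reward $r\in[0,1]^{\mathcal S\times\mathcal A}$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$ and gain $\rho^\pi$. The quantity $\min_s\rho^\pi(s)$ equals the minimum of $\mu r_\pi$ over stationary distributions $\mu$ of $P_\pi$.

If $P_\pi$ is unichain, its gain is constant and its bias satisfies $(I-P_\pi)h^\pi=r_\pi-\rho^\pi$. We write $\mathrm{sp}(f)=\max f-\min f$, and $\mathrm u$ for the uniform policy. The hitting radius $T_{\rm hit}(P,\pi)$ is the minimum over states $s^\star$ of the worst-case expected time to reach $s^\star$.

The *overlap* of two distributions is $\sum_s\min\{q(s),q'(s)\}=1-\mathrm{TV}(q,q')$. Throughout, $T\ge1$ is an integer and
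$$p=\frac1{(T+1)^2},\qquad \overline Q=\frac1{T+1}\sum_{t=0}^TQ^t\quad\text{for a stochastic matrix }Q.$$
A deterministic policy $\pi$ is **$T$-recoverable** if any two rows of $\overline{P_\pi}$ have overlap at least $p$. Each of the two usual assumptions implies this.

- If $T_{\rm hit}(P,\pi)\le T$, then by Markov's inequality $s^\star$ is reached by time $T$ with probability at least $1/(T+1)$. So every row gives $s^\star$ mass at least $p$.
- If $\pi$ has mixing time at most $T$, the rows of $P_\pi^T$ overlap by at least $1/2$. So those of $\overline{P_\pi}$ overlap by at least $1/(2T+2)\ge p$.

### 2.2 Offline RL setting

The dataset consists of $n\ge3$ independent triples $(s,a,s')$ with $(s,a)\sim\nu$ and $s'\sim P_{sa}$, where $\nu$ is unknown. Let $n(s,a)$ be the counts and $\widehat P$ the empirical kernel.

The target $\pi^\star$ is any $T$-recoverable policy. We write $P_\star,r_\star,\mu^\star,\rho^\star$ for its transition matrix, reward vector, stationary distribution and gain, and set $H=\mathrm{sp}(h^{\pi^\star})$. The learner returns a stationary policy $\widehat\pi$ and incurs
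$$\mathrm{Gap}(\widehat\pi)=\rho^\star-\min_s\rho^{\widehat\pi}(s).$$
Stationarity is also required by Zurek, Zamir and Chen (2025). Without it, a policy in a weakly communicating MDP could ignore the data and learn online.

For $t\ge0$ and $J\subseteq\{0,\dots,t\}$, start from $\mu^\star$, act uniformly at the times in $J$, and follow $\pi^\star$ at all other times. Let $\mu_{t,J}$ be the law of the state-action pair at time $t$. The **depth-$j$ coverage coefficient** is
$$C_j=\sup_{t\ge0,\ |J|\le j}\ \max_{s,a}\frac{\mu_{t,J}(s,a)}{\nu(s,a)},\tag{1}$$
with $0/0=0$. We have $1\le C_0\le C_1\le\cdots$. Here $C_0$ is the usual single-policy concentrability coefficient, and $n/C_0$ corresponds to the effective dataset size $m$ of Zurek, Zamir and Chen.

We write $c$ for absolute constants and $c(T)$ for constants depending only on $T$. The failure probability is $\delta\in(0,1)$.

## 3 Main results

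### 3.1 Algorithms

Our first algorithm handles depth $0$. Its output never stops trying random actions, but tries them exponentially less often where the data promise a higher average reward.

**Algorithm 1 (annealed exploration).** Let $N=n^{1/10}$ and $\alpha=1/\lceil\log n\rceil$. Call $(s,a)$ *known* if $n(s,a)\ge\sqrt n$.

1. For each level $x\in\{0,\alpha,2\alpha,\dots,1\}$, solve
$$U_x(s)=(1-N^{-x})\max\Big\{0,\ \max_{a:\,(s,a)\text{ known}}\big[r(s,a)-x+\widehat P_{sa}U_x\big]\Big\}.$$
2. Let $x(s)$ be the smallest maximizer of $U_x(s)$. Let $a(s)$ be a maximizing action at that level, chosen arbitrarily if $x(s)=0$. Set $\kappa(s)=N^{-x(s)}$.
3. Let $Q(s,\cdot)=(1-\kappa(s))\widehat P_{s,a(s)}$ and $G=(I-Q)^{-1}$. Set $\eta(s)=\alpha/(S\,G(s,s))$.
4. Return the policy that plays $a(s)$ with probability $(1-\kappa(s))(1-\eta(s))$, and a uniform action otherwise.

Each equation in step 1 is a discounted optimal stopping problem. The algorithm therefore needs only $O(\log n)$ linear programs and one matrix inversion.

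Our second algorithm handles depth $T$. It starts from a confidence set $\widehat{\mathcal M}$ of kernels. For a finite class $\mathcal M\ni P$, with log-likelihood $\mathcal L$, we use
$$\widehat{\mathcal M}=\{M\in\mathcal M:\mathcal L(M)\ge\max_{\mathcal M}\mathcal L-\ell\},\qquad \ell=\log(2|\mathcal M|/\delta).\tag{2}$$
In the tabular case, with $d^2(q,q')=\sum_s(\sqrt{q(s)}-\sqrt{q'(s)})^2$, we use
$$\widehat{\mathcal M}=\{M:n(s,a)\,d^2(M_{sa},\widehat P_{sa})\le\ell\ \ \forall s,a\},\qquad \ell=S\log(n+1)+\log(2SA/\delta).\tag{3}$$

**Algorithm 2 (pessimism over recoverable models).**

1. Let $\widehat{\mathcal M}_T$ consist of the kernels in $\widehat{\mathcal M}$ under which *some* policy is $T$-recoverable.
2. Return a randomized policy maximizing $\inf_{M\in\widehat{\mathcal M}_T}\min_s\rho_M^\pi(s)$ to within $1/n$.

Without the pruning step, a plausible model could turn an unobserved state into a permanent trap for every policy. After pruning, every trap has a short way out, which a randomized policy can find.

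### 3.2 Main theorems

We first show that single-policy concentrability suffices for tabular learning.

**Theorem 3.1.** *If $\pi^\star$ is $T$-recoverable, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\mathrm{Gap}(\widehat\pi)\le c\,\frac{T\log(SA\log n)+\log\big(C_0\log(e/\delta)\big)}{\log n}.$$

Thus $(SATC_0\log(e/\delta)/\varepsilon)^{O(T/\varepsilon)}$ samples give accuracy $\varepsilon$, with no knowledge of $T$, $C_0$ or $\delta$. This is consistent with Theorem 3.3 of Zurek, Zamir and Chen (2025), where $A$ grows linearly with the effective dataset size.

At depth $T$ the rates become polynomial.

**Theorem 3.2.** *If $P\in\mathcal M$ and $\pi^\star$ is $T$-recoverable, then with probability at least $1-\delta$ Algorithm 2 with the set (2) satisfies*
$$\mathrm{Gap}(\widehat\pi)\le c(T)\,A^T(\log n)^{T+1}\Big(\frac{C_T\log(2|\mathcal M|/\delta)}{n}\Big)^{\frac1{T+1}}.$$

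Suitable data exist however large the MDP is. The proof uses (1) only for $t\le t_0=O(T^3\log n)$. If $\nu$ is the uniform mixture of the corresponding laws $\mu_{t,J}$, then $C_T$ can be replaced by $(t_0+2)^{T+1}$, which does not depend on $S$. In contrast, transient coverage forces $n\ge S$.

**Theorem 3.3.** *Let $\xi=16C_TSA\ell/n$, with $\ell$ as in (3). If $\pi^\star$ is $T$-recoverable, then with probability at least $1-\delta$ Algorithm 2 with the set (3) satisfies*
$$\mathrm{Gap}(\widehat\pi)\le5\sqrt{H\xi}+c(T)\,A^T\xi.$$

The order $n^{-1/2}$ is already unimprovable for a two-armed bandit. The dependence on $S$ and $A$ is worse than under transient coverage, but states may have no data at all.

### 3.3 Lower bounds

In all our hard instances the MDP is weakly communicating, $\pi^\star$ is gain-optimal, and $T_{\rm hit}(P,\pi^\star)\le T$. The bounds apply to every algorithm, deterministic or randomized.

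**Theorem 3.4.** *Let $0\le j<T$ and $A\ge2$, and set*
$$K=\Big\lceil\frac{4\log(100nAT)}{(T-j)\log A}\Big\rceil.$$
*There is a family of instances with $S=(K+1)T$ and $C_j\le3S$ such that every algorithm has $\mathbb P\big(\mathrm{Gap}>\frac1{100K}\big)\ge\frac18$ on one of them.*

For small $\varepsilon$, accuracy $\varepsilon$ therefore needs $A^{\Omega((T-j)/\varepsilon)}/T$ samples, even when $S$ and $C_j$ are $O(T/\varepsilon)$.

For $j=0$ and $n\ge AT$, the bound has order $\min\{1,T\log A/\log n\}$. When $T\le\log n$, the instances have $S,C_0=O(\log n)$. On them Theorem 3.1 is tight up to a factor $\log\log n$, and up to a constant if $A\ge\log n$.

With function approximation, even this slow learning is lost below depth $T$.

**Theorem 3.5.** *For every $T$ and every even $L\ge5T$, there is a class of $L$ two-action models, each paired with a data distribution satisfying $C_{T-1}\le4T^3$, with the following property. If $n\le L/2$, every algorithm has $\mathbb P(\mathrm{Gap}\ge\frac1{20})\ge\frac14$ on one of them.*

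So $\Omega(|\mathcal M|)$ samples are needed, already for $T=1$ and $C_0\le4$. The instances induce realizable classes of value functions and density ratios of size $L$, so supplying those does not help.

Finally, the exponent in Theorem 3.2 is exact, at every depth.

**Theorem 3.6.** *Let $k\ge1$ be an integer, $C\ge2$, and $L=\max\{\lceil8n/(Ck)\rceil,4T^2\}$. There is a class of $L^k$ two-action models, and one data distribution with $C_j\le2^{T+1}T^2C$ for all $j$, such that every algorithm has*
$$\mathbb E\,\mathrm{Gap}\ge\frac{L^{-1/(T+1)}}{4T(T+1)(T+2)}$$
*on one of them.*

Since $\log|\mathcal M|=k\log L$, this matches Theorem 3.2 jointly in $n$, $C_T$ and $\log|\mathcal M|$, up to factors depending on $T$ and powers of $\log n$.

## 4 Proof sketches

### 4.1 The logarithmic rate

Suppose the data show several regions with different average rewards, each apparently closed. The learner cannot simply head for the best one, which may be unreachable. So it must choose a rate of experimentation in every region.

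Leaving the target region may take one experiment, while returning may take $A^T$. Each region must therefore experiment about $A^T$ times less often than every region that is $\varepsilon$ worse. Rates far below $1/n$ are useless, because leaks that rare go undetected. This leaves room for only about $\log n/(T\log A)$ reward levels.

Algorithm 1 implements such a schedule through $\kappa$. The main difficulty is that the way back may pass through a rarely visited state of a good region, where $\kappa$ is tiny. The term $\eta$ handles this. From any state $s$, the next experiment occurs *at $s$ itself* with probability at least $\alpha/(2S)$. A Green's function inequality shows that this costs only $O(\alpha)$ in gain.

### 4.2 The threshold and the exponent

With function approximation, the learner need not know where its model is wrong, and may have to add noise $\eta$ everywhere. It then leaves the covered region at rate about $\eta^{j+1}+1/n$ and returns at rate $\eta^T$. Its loss is about
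$$\eta+\frac{\eta^{j+1}+1/n}{\eta^T}.$$
This cannot vanish if $j<T$. If $j\ge T$, its minimum has order $n^{-1/(T+1)}$.

To attain this exponent, the recovery time $\eta^{-T}$ must multiply only the *squared* estimation error, which is the content of Lemma A.2. In the tabular case the learner does know where it is uncertain. The noise can then be confined to a set of small stationary mass, which restores the rate $n^{-1/2}$.

## 5 Conclusion

Without data at every state, polynomial rates in average-reward offline RL require coverage of as many deviations as the target policy needs steps to recover. We determined the rates on both sides of this threshold, with and without function approximation.

Some gaps remain. Theorems 3.1 and 3.4 differ by $\log(SA\log n)$ versus $\log A$, and we have not optimized $c(T)$ or the dependence on $S$ in Theorem 3.3. Algorithm 2 takes $T$ as input, and we do not claim that it is computationally efficient.

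## A Additional notation and guide to appendices

Appendix B proves Theorem 3.1, Appendix C proves Theorems 3.2 and 3.3, and Appendices D and E prove the lower bounds.

Distributions are row vectors. Inequalities, and products of functions, are entrywise. The Hellinger distance $d$ is a metric with $\mathrm{TV}\le d$ and $d^2\le\min\{2,\mathrm{KL}\}$, and $d^2$ is jointly convex.

We use three standard tail bounds. For the empirical distribution $\widehat q$ of $k$ samples from $q$ on $\mathcal S$,
$$\mathbb P(\|\widehat q-q\|_1\ge z)\le2^Se^{-kz^2/2},\qquad \mathbb P(\mathrm{KL}(\widehat q\,\|\,q)>z)\le(k+1)^Se^{-kz}$$
(Weissman et al., 2003; Cover and Thomas, 2006, Theorem 11.2.1). A binomial variable $Z$ satisfies $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

If all pairs of rows of a stochastic matrix overlap by at least $p'$, then by convexity of TV each row overlaps any mixture of rows by at least $p'$. Such a matrix contracts both span and total variation by the factor $1-p'$.

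**Lemma A.1.** *Suppose any two rows of $\overline Q$ overlap by at least $p'>0$. Then $Q$ is unichain. If $\mu$ is its stationary distribution and $(I-Q)g-f$ is constant, then*
$$\mathrm{sp}(g)\le\frac T{2p'}\,\mathrm{sp}(f),\qquad \mathrm{sd}_\mu(g)\le\frac{2T}{p'}\,\mathrm{sd}_\mu(f),$$
*where $\mathrm{sd}$ denotes standard deviation. In particular, $H\le T/(2p)$.*

*Proof.* Rows from distinct recurrent classes would not overlap, so $Q$ is unichain. Since $I-Q^t=\sum_{i<t}Q^i(I-Q)$, there is a convex combination $B$ of powers of $Q$ with
$$g=\overline Qg+\tfrac T2Bf+\text{const}.\tag{4}$$
Taking spans gives the first bound.

The matrix $D_k=\overline Q^{\,k}-\mathbf 1\mu$ has absolute row sums at most $2(1-p')^k$ and satisfies $\mu|D_k|\le2\mu$. By Cauchy–Schwarz, its norm on $L^2(\mu)$ is at most $2(1-p')^{k/2}$. These norms sum to at most $4/p'$. After centering $f$ and $g$, (4) gives $g=\frac T2\sum_{k\ge0}D_kBf$. The second bound follows because $B$ has norm at most $1$ on $L^2(\mu)$. ∎

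**Lemma A.2.** *Let $Q$ and $\mu$ be as in Lemma A.1, and let $Q'$ be unichain. Give these chains rewards $f,f'\in[0,1]^{\mathcal S}$, with gains $\rho,\rho'$ and biases $h,h'$. If $\sum_s\mu(s)d^2(Q_s,Q'_s)\le\xi$ and $\mu|f-f'|\le\xi$, then*
$$|\rho-\rho'|\le2\sqrt{\mathrm{sp}(h)\,\xi}+\frac{5T}{p'}\big(1+\mathrm{sp}(h')\big)\xi.$$

*Proof.* Let $R=\mathrm{sp}(h')$ and $\sigma(g)^2=\sum_s\mu(s)\mathrm{Var}_{Q_s}(g)$. Then $\sigma$ is a seminorm with $\sigma\le\mathrm{sd}_\mu$.

Applying the identity $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$ to the function $h'-qh'$ gives
$$|(q'-q)h'|\le2d(q,q')\sqrt{\mathrm{Var}_q(h')}+R\,d^2(q,q').$$
Since $\mu Q=\mu$, we have $\rho'-\rho=\mu(f'-f)+\mu(Q'-Q)h'$. By Cauchy–Schwarz,
$$|\rho'-\rho|\le2\sqrt\xi\,\sigma(h')+(1+R)\xi.$$

It remains to bound $\sigma(h')\le\sigma(h)+\mathrm{sd}_\mu(h'-h)$. Shift $h$ so that $|h|\le\mathrm{sp}(h)/2$. Then
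$$\sigma(h)^2=\mu[h^2-(Qh)^2]=\mu[(f-\rho)(h+Qh)]\le\mathrm{sp}(h).$$
Up to a constant, $(I-Q)(h'-h)$ equals $f'-f+(Q'-Q)h'$. This function has $L^2(\mu)$ norm at most $(1+R)\sqrt\xi$, because $\mathrm{TV}\le d$. Lemma A.1 gives $\mathrm{sd}_\mu(h'-h)\le\frac{2T}{p'}(1+R)\sqrt\xi$. Substituting completes the proof. ∎

## B Proof of Theorem 3.1

The claim is trivial if its right side exceeds $1$. By enlarging $c$, we may therefore assume that $n$ exceeds a large fixed power of $2^TSAC_0\log(e/\delta)$.

By the tail bounds, the following two statements hold with probability at least $1-\delta$.

- Every known pair has $\|\widehat P_{sa}-P_{sa}\|_1\le\zeta:=n^{-1/4}\sqrt{2S+2\log(2SA/\delta)}$.
- Every pair with $\nu(s,a)\ge2/\sqrt n$ is known.

Let $b(s)$ indicate that $(s,\pi^\star(s))$ is not known, so that $\mu^\star b\le2C_0S/\sqrt n$. Since $N^2=n^{1/5}$, our assumption on $n$ gives
$$\alpha\le\tfrac14,\qquad N^2\zeta\le\tfrac14,\qquad N^2\mu^\star b\le\tfrac p2.\tag{5}$$

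Write $\Phi=\max_xU_x\ge0$ and $r_a(s)=r(s,a(s))$. Let $\beta=1-(1-\kappa)(1-\eta)$ be the probability of acting uniformly. Fix $y\in[0,1]$, to be chosen in Step 5, and put $y'=(1-2\alpha)y$.

**Step 1: reward between experiments.** At every state,
$$\Phi(s)\le(1-\kappa(s))(r_a(s)-x(s))+Q\Phi(s).$$
If $x(s)=0$, both sides vanish. Otherwise $\Phi(s)>0$, and the inequality follows from the equation for $U_{x(s)}$ and from $U_{x(s)}\le\Phi$.

Next, $(1-\kappa(s))x(s)\ge y-N^y\kappa(s)$. Indeed, if $x(s)\ge y$ the left side is at least $y-\kappa(s)$, and if $x(s)<y$ the right side is negative. Since $G\ge0$ and $G\kappa=\mathbf 1$, these two inequalities give
$$G[(1-\kappa)r_a]-y\,G\mathbf 1\ge\Phi-N^y.\tag{6}$$

**Step 2: the added noise is cheap.** Let $Q'=\mathrm{diag}(1-\eta)Q$ and $G'=(I-Q')^{-1}\le G$. The ratio $G(s,u)/G(u,u)$ is the probability that the substochastic chain $Q$ reaches $u$ from $s$. Counting only the visits to $v$ from that time on gives
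$$\frac{G(s,u)}{G(u,u)}\,G(u,v)\le G(s,v).$$
Summing over $u$ gives $G\,\mathrm{diag}(\eta)G\le\alpha G$. Since $QG\le G$,
$$G-G'=G'\mathrm{diag}(\eta)QG\le\alpha G.$$
Thus $G'\ge(1-\alpha)G$. Together with $\eta\le\alpha$ and (6), this yields
$$G'[(1-\beta)r_a-y']\ge(1-2\alpha)(\Phi-N^y)\ge\Phi/2-N^y.$$

**Step 3: passing to the true kernel.** Let $\widetilde Q(s,\cdot)=(1-\beta(s))P_{s,a(s)}$ and $\widetilde G=(I-\widetilde Q)^{-1}$. Both $\widetilde G$ and $G'$ have row sums at most $N$, because $\beta\ge1/N$. The nonzero rows of $\widetilde Q$ and $Q'$ come from known pairs. Hence $\widetilde G-G'=\widetilde G(\widetilde Q-Q')G'$ has absolute row sums at most $N^2\zeta\le1/4$.

Using $r_{\widehat\pi}\ge(1-\beta)r_a$, $\beta\ge\eta$ and $G(s,s)\ge1$, we obtain
$$\widetilde G(r_{\widehat\pi}-y')\ge\frac\Phi2-2N^y,\qquad \beta(s)\widetilde G(s,s)\ge\frac{\eta(s)G(s,s)}2=\frac\alpha{2S}.\tag{7}$$

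**Step 4: experiments can follow the target.** Write $P_{\widehat\pi}=\widetilde Q+E$ with $E=\mathrm{diag}(\beta)P_{\mathrm u}$. Since $P_{\mathrm u}\ge P_\star/A$, (7) gives
$$\widetilde GE\ge qP_\star,\qquad q=\frac\alpha{2SA}.$$

Let $\mu$ be any stationary distribution of $P_{\widehat\pi}$, and let $\omega=\mu E\ge0$. Then $\mu=\omega\widetilde G$, so $\omega=\omega\widetilde GE\ge q\,\omega P_\star$. Iterating and averaging gives $\omega\ge q^T\omega\overline{P_\star}$. By (7),
$$\mu r_{\widehat\pi}-y'=\omega\widetilde G(r_{\widehat\pi}-y')\ge\omega\big(\tfrac12q^T\overline{P_\star}\Phi-2N^y\big).$$
Therefore $\min_s\rho^{\widehat\pi}(s)\ge y'$, provided that
$$q^T\,\overline{P_\star}\Phi\ge4N^y\quad\text{at every state.}\tag{8}$$

**Step 5: the target makes $\Phi$ large.** Define $\Delta$ by $N^\Delta=16(H+2)/(\alpha pq^T)$. We show that $\mathrm{Gap}(\widehat\pi)\le4\alpha+\Delta$.

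This is trivial if $\rho^\star<2\alpha+\Delta$. Otherwise choose a level $x$ with $\alpha\le\rho^\star-x\le2\alpha$. Set $y=x-\Delta\ge0$ and $\gamma=1-N^{-x}$. Since $0\le U_x\le N^x-1$,
$$U_x\ge\gamma(r_\star-x+P_\star U_x)-N\zeta-Nb.$$
With $h=h^{\pi^\star}$, we also have
$$(I-\gamma P_\star)^{-1}(r_\star-\rho^\star)=h-(1-\gamma)(I-\gamma P_\star)^{-1}P_\star h\ge-H.$$
Writing $f=N(I-\gamma P_\star)^{-1}b$, it follows that
$$U_x\ge\alpha N^x-\alpha-H-N^2\zeta-f.$$
On the set $\{f\le1\}$, this gives $\Phi\ge\alpha N^x-(H+2)\ge\alpha N^x/2$.

By Markov's inequality and (5), $\mu^\star(f>1)\le N^2\mu^\star b\le p/2$. Each row of $\overline{P_\star}$ overlaps $\mu^\star$ by at least $p$, so it gives $\{f\le1\}$ mass at least $p/2$. Hence $\overline{P_\star}\Phi\ge p\alpha N^x/4$, which implies (8).

We conclude that $\mathrm{Gap}(\widehat\pi)\le\rho^\star-y'\le4\alpha+\Delta$. Since $H\le T/(2p)$, this is at most $cT\log(SA\log n)/\log n$. ∎

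## C Proofs of Theorems 3.2 and 3.3

If $P\in\widehat{\mathcal M}$, then $P\in\widehat{\mathcal M}_T$. For every policy $\pi$ we then have
$$\mathrm{Gap}(\widehat\pi)\le\frac1n+\sup_{M\in\widehat{\mathcal M}_T}\big(\rho^\star-\min_s\rho^\pi_M(s)\big).\tag{9}$$
It suffices to exhibit one good $\pi$, which may depend on $P$ and on the data, but not on $M$. For $M\in\widehat{\mathcal M}_T$, let $\psi$ denote a policy that is $T$-recoverable under $M$.

### C.1 Finite model classes

**Step 1: estimation.** Let $g_M(s,a)=d^2(P_{sa},M_{sa})$. For each $M\in\mathcal M$,
$$\mathbb E\,e^{\mathcal L(M)-\mathcal L(P)}\le1,\qquad \mathbb E\,e^{(\mathcal L(M)-\mathcal L(P))/2}=(1-\nu g_M/2)^n.$$
Apply Markov's inequality and a union bound. With probability at least $1-\delta$, we have $P\in\widehat{\mathcal M}$, and $\mathcal L(M)-\mathcal L(P)\le2\ell-n\,\nu g_M$ for all $M$. In particular, $\nu g_M\le3\ell/n$ on $\widehat{\mathcal M}$.

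**Step 2: the policy.** Set $\eta=(3C_T\ell/n)^{1/(T+1)}$, so that $\eta^{T+1}\ge1/n$. We may assume $\eta\le1/(2T)$, since otherwise the theorem is trivial. Let $\pi=(1-\eta)\pi^\star+\eta\,\mathrm u$, $Q=P_\pi$ and $Q'=M_\pi$. Then
$$\overline Q\ge\tfrac12\overline{P_\star},\qquad \overline{Q'}\ge(\eta/A)^T\,\overline{M_\psi}.$$
By Lemma A.1, both chains are unichain. Their biases for the reward $r_\pi$ have spans at most $T/p$ and $(T/p)(A/\eta)^T$, respectively.

Let $\mu$ be the stationary distribution of $Q$. Averaging the inequality $r_\pi+Qh^{\pi^\star}-h^{\pi^\star}\ge\rho^\star-\eta(1+H)$ over $\mu$ gives $\rho^\pi_P\ge\rho^\star-\eta(1+H)$.

**Step 3: coverage.** Let $k=\lceil(2/p)\log n\rceil$ and $t_0=kT$. The distribution $\mu^\star\overline Q^{\,k}$ is within $(1-p/2)^k\le1/n$ of $\mu$ in total variation. It is a mixture of the distributions $\mu^\star Q^t$ with $t\le t_0$.

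Under $\pi$, started from $\mu^\star$, the pair at time $t$ has law $\mathbb E_J\,\mu_{t,J}$, where $J$ contains each time independently with probability $\eta$. Moreover, $\mathbb P(|J|>T)\le((t_0+1)\eta)^{T+1}$. By convexity of $d^2$ and the bound $g_M\le2$,
$$\sum_s\mu(s)d^2(Q_s,Q'_s)\le C_T\,\nu g_M+2((t_0+1)\eta)^{T+1}+\frac2n\le c(T)(\eta\log n)^{T+1}.$$

**Step 4: conclusion.** Lemma A.2, with $p'=p/2$, gives
$$\rho^\star-\rho_M^\pi\le c(T)\Big[\eta+(\eta\log n)^{(T+1)/2}+(A/\eta)^T(\eta\log n)^{T+1}\Big]\le c(T)A^T\eta(\log n)^{T+1}.$$
Theorem 3.2 follows from (9). ∎

### C.2 Tabular MDPs

**Step 1: estimation.** By the tail bounds, with probability at least $1-\delta$ we have $P\in\widehat{\mathcal M}$, and $n(s,a)\ge n\nu(s,a)/2$ whenever $n\nu(s,a)\ge8\ell$.

Let $w(s,a)=\min\{2,4\ell/n(s,a)\}$. By the triangle inequality, $d^2(P_{sa},M_{sa})\le w(s,a)$ for all $M\in\widehat{\mathcal M}$. Every pair has $\nu(s,a)w(s,a)\le16\ell/n$, so $C_T\,\nu w\le\xi$. For a policy $\pi$, write $w_\pi(s)=\sum_a\pi(a|s)w(s,a)$.

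**Step 2: the policy.** Let $v=\sum_{k\ge0}2^{-k}\overline{P_\star}^{\,k}w_{\pi^\star}$. Then
$$w_{\pi^\star}\le v,\qquad \overline{P_\star}v\le2v,\qquad \mu^\star v\le2\xi.$$
Let $\pi$ act uniformly at $s$ with probability $\min\{1,v(s)\}$, and follow $\pi^\star$ otherwise. Then $|r_\pi-r_\star|\le v$, and by convexity $d^2(M_\pi(s,\cdot),P_\star(s,\cdot))\le3v(s)$.

We will apply Lemma A.2 to $Q=P_\star$ and $Q'=M_\pi$, with $6\xi$ in place of $\xi$. By (9), the theorem follows once we show that $M_\pi$ is unichain with bias span at most $c(T)A^T$.

Put $v_0=p^3/96$ and $\mathcal G=\{s:v(s)\le v_0\}$.

**Step 3: behavior from $\mathcal G$.** Let $s\in\mathcal G$ and $t\le T$. Telescoping and Jensen's inequality give
$$\mathrm{TV}\big(M_\pi^t(s,\cdot),P_\star^t(s,\cdot)\big)\le\sum_{i<t}\big(P_\star^i\sqrt{3v}\big)(s)\le(T+1)\sqrt{6v(s)}\le\frac p4.$$
So any two rows of $\overline{M_\pi}$ indexed by $\mathcal G$ overlap by at least $p/2$.

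**Step 4: reaching $\mathcal G$.** We have $P_\psi\le AP_{\mathrm u}$ and $w_\psi\le Aw_{\mathrm u}$. The definition of $C_T$ therefore gives
$$\mu^\star P_\psi^tv\le2A^T\xi\quad(t\le T),\qquad \mu^\star P_\psi^iw_\psi\le A^T\xi\quad(i<T).$$
By telescoping, the second bound implies $\mathrm{TV}(\mu^\star M_\psi^t,\mu^\star P_\psi^t)\le T\sqrt{A^T\xi}$ for $t\le T$. Combining this with the first bound and Markov's inequality,
$$\big(\mu^\star\overline{M_\psi}\big)(\mathcal G^c)\le2A^T\xi/v_0+T\sqrt{A^T\xi}.$$
We may assume that this is at most $p/2$. Otherwise $c(T)A^T\xi\ge1$ and the theorem is trivial.

Since $\psi$ is recoverable under $M$, every row of $\overline{M_\psi}$ then gives $\mathcal G$ mass at least $p/2$. Outside $\mathcal G$, we have $M_\pi\ge(v_0/A)M_\psi$. So from any state, $M_\pi$ reaches $\mathcal G$ within $T$ steps with probability at least $q=(v_0/A)^Tp/2$. The expected hitting time is at most $T/q$.

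**Step 5: the bias span.** Every recurrent class of $M_\pi$ meets $\mathcal G$, so by Step 3 there is only one. Let $h'$ be the bias, and let $D$ be the span of its restriction to $\mathcal G$.

Stopping on arrival in $\mathcal G$ gives $\mathrm{sp}(h')\le D+2T/q$. Equation (4) and Step 3 give $D\le T/2+(1-p/2)\,\mathrm{sp}(h')$. Hence
$$\mathrm{sp}(h')\le\frac2p\Big(\frac T2+\frac{2T}q\Big)\le c(T)A^T.$$
This proves Theorem 3.3. ∎

## D Proof of Theorem 3.4

Let $\lambda=(100nAT)^{-2}$. The definition of $K$ gives $A^{-(T-j)K/2}\le\lambda$. It also gives $K\le1+6\log(100nAT)$, and hence $KT\lambda\le1/100$.

**Step 1: MDP construction.** The states are $(i,t)$, with level $0\le i\le K$ and position $1\le t\le T$. The actions are $0,\dots,A-1$. Action $0$ at $(i,1)$ has reward $i/K$, and all other rewards are $0$.

An instance consists of a level $\theta\in\{1,\dots,K\}$ and a code $z=(z_{j+1},\dots,z_T)$ of actions with $z_{j+1}\ne0$. A *fall* moves to $(i,1)$ with probability $2^{i-\theta}$ for each $i<\theta$, and to $(\theta,1)$ with the remaining probability. The transitions from $(i,t)$ are as follows.

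| State | Action | Result |
|---|---|---|
| $t\le j$ | nonzero | advance to $(i,t+1)$ |
| $t>j$, $i\ne\theta$ | $z_t$ | advance to $(i,t+1)$, or to $(\theta,1)$ if $t=T$ |
| $t>j$, $i=\theta$ | nonzero | fall |
| $i<\theta$ | any other | move to $(i,1)$ |
| $i\ge\theta$ | any other | fall with probability $\lambda$ (a *leak*), else move to $(i,1)$ |

The levels below $\theta$, together with the states $(\theta,t)$ for $t\le j+1$, form a closed communicating set. All other states are transient under every policy. So the MDP is weakly communicating.

Let $\pi^\star$ play $0$ on level $\theta$ and advance elsewhere. Its expected time to reach $(\theta,1)$ is at most $T$ from every state, and $\rho^\star\ge\theta/K-\lambda T$.

To see that $\pi^\star$ is gain-optimal, consider a recurrent class of a deterministic policy. If it plays $0$ at some $(i,1)$ with $i<\theta$, it consists of that state alone, and its gain is $i/K<\rho^\star$. Otherwise it earns reward only at $(\theta,1)$, and needs at least $T$ steps to return after each leak to a lower level. Its gain is then at most $\rho^\star$.

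**Step 2: dataset construction.** Let $\nu_0$ pick a uniform state with $t\le j+1$. At position $j+1$ it plays $0$. At earlier positions it plays $0$ with probability $1/2$, and a uniform action otherwise. Set
$$\nu=\Big(1-\frac1{16n}\Big)\nu_0+\frac1{16n}\mathrm{Unif}(\mathcal S\times\mathcal A).$$

Consider a process in (1) with $|J|\le j$, extended to negative times by stationarity under $\pi^\star$. Reaching $(\theta,j+1)$ uses all $j$ deviations. So on level $\theta$ the process stays in the support of $\nu_0$, and it falls only through leaks. A pair on that level with a nonzero action has probability at most $1/A$. Hence all ratios in (1) on level $\theta$ are at most $\frac{32}{15}S$.

An excursion to a lower level begins with probability at most $\lambda$ at each time, and lasts at most $(j+1)T\le T^2$ steps. Any pair outside level $\theta$ thus has probability at most $\lambda T^2\le3S/(16nSA)$. Therefore $C_j\le3S$.

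Apart from leaks, transitions on the support of $\nu_0$ do not depend on the instance. So the dataset can be coupled with an instance-independent dataset $\mathcal D_0$, with disagreement probability at most $1/16+n\lambda\le1/8$.

**Step 3: a necessary condition for success.** Fix a policy $\pi$, and set
$$\beta_i=\max\Big\{\lambda,\ \prod_{t\le j+1}\big(1-\pi(0|i,t)\big)\Big\},\qquad q_i(z)=\prod_{t\le j}\big(1-\pi(0|i,t)\big)\prod_{t>j}\pi(z_t|i,t).$$
There are $(A-1)A^{T-j-1}\ge A^{T-j}/2$ codes. For a uniform code, it follows that $\mathbb E_zq_i(z)\le2\beta_i/A^{T-j}$.

Say that $\pi$ *succeeds* on $(\theta,z)$ if its gap is at most $1/(100K)$. Let $\mu$ be a stationary distribution of $\pi$ in that instance. Since $\mu r_\pi\le(\theta-1+\mu(\theta,1))/K$, success forces $\mu(\theta,1)\ge0.98$.

Each visit to $(\theta,1)$ starts a possibly empty run of advances, which ends in a fall with probability at least $\beta_\theta$. The stationary flow into a level $i<\theta$ is thus at least $0.98\,\beta_\theta2^{i-\theta}$. The flow out of it is $\mu(i,1)q_i(z)\le0.02\,q_i(z)$. These flows are equal, so success implies
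$$\beta_\theta\le2^{\theta-i}q_i(z)/49\qquad\text{for all }i<\theta.\tag{10}$$

**Step 4: no policy succeeds on most instances.** Call $\theta$ *good* if $\pi$ succeeds on $(\theta,z)$ for more than half of the codes. For each $i$, Markov's inequality gives $q_i(z)\le4\beta_i/A^{T-j}$ for at least half of the codes. Combining this with (10), every good $\theta$ satisfies
$$\beta_\theta\le\frac{2^{\theta-i}}{12A^{T-j}}\,\beta_i\qquad\text{for all }i<\theta.$$

Suppose that at least $K/2$ levels are good. Chaining this inequality from level $0$ through the good levels gives
$$\lambda\le2^K(12A^{T-j})^{-K/2}=(3A^{T-j})^{-K/2}<\lambda,$$
a contradiction. So every policy fails on a uniformly random instance with probability at least $1/4$.

Apply this to the algorithm's output on $\mathcal D_0$, which is independent of the instance. By the coupling, the actual output fails with probability at least $1/4-1/8$. ∎

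## E Proofs of Theorems 3.5 and 3.6

Both constructions have actions $\{0,1\}$, a hub with reward $1$, and *corridors* of $T$ states with reward $0$. Some corridors are *locks*. In a lock, action $1$ advances one position, leading to the hub from the last position, and action $0$ returns to the first position. In the other, *ordinary*, corridors, action $0$ leads directly to the hub.

The target plays $1$ in locks and $0$ elsewhere. It reaches the hub as quickly as possible, and within $T$ steps, so it is gain-optimal with $T_{\rm hit}\le T$. Both MDPs are communicating.

For a policy $\pi$, let $\tau^\pi\in[1,\infty]$ be the expected number of steps spent away from the hub between visits. Its gain from the hub is $1/(1+\tau^\pi)$.

To bound coverage, we again extend the processes in (1) to negative times. Suppose a corridor is entered with probability at most $\lambda$ at each time, and a stay exceeds $k$ steps with probability at most $u_k$. Then the corridor is occupied with probability at most $\lambda\sum_{k\ge0}u_k$.

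### E.1 Proof of Theorem 3.5

**Step 1: MDP construction.** There are $L$ corridors, and only corridor $\theta$ is a lock. Both actions at the hub lead to the first state of a uniform corridor. In an ordinary corridor, action $1$ advances one position, and from the last position it leads to the first state of the lock. We have $\rho^\star=1/(2+(T-1)/L)\ge0.45$.

**Step 2: dataset construction.** The distribution $\nu_\theta$ picks the hub with probability $1/2$, and a uniform corridor state otherwise. The action is uniform, except that it is $0$ at the last state of each ordinary corridor.

The excluded pairs need $T$ deviations, so a process with $|J|\le T-1$ never uses them. Such a process enters each corridor with probability at most $1/L$ at each time, and stays at most $T^2$ steps. Every included corridor pair has mass at least $1/(4LT)$, and each hub pair has mass $1/4$. Hence $C_{T-1}\le4T^3$.

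Let $\mathcal D_0$ be the dataset generated by treating every corridor as ordinary. It does not depend on $\theta$, because the excluded pairs are never drawn. It can be coupled to agree with the real dataset unless a sample starts in the lock. This has probability at most $n/(2L)\le1/4$.

**Step 3: no policy succeeds on most instances.** Fix $\pi$, and let $q_x$ be the product of $\pi(1|s)$ over the states of corridor $x$. If $q_\theta=0$, then $\tau^\pi=\infty$. Otherwise, leaving the lock from its first state takes at least $1/q_\theta$ steps in expectation, so
$$\tau^\pi\ge1+\frac1L\sum_{x\ne\theta}\frac{q_x}{q_\theta}.$$
For the $L/2$ indices $\theta$ with the smallest $q_\theta$, we get $\tau^\pi\ge3/2$. The gain is then at most $0.4$, and the gap is at least $1/20$.

Take $\theta$ uniform and apply this to the output on $\mathcal D_0$. By the coupling, the actual output has gap at least $1/20$ with probability at least $1/2-1/4$. ∎

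### E.2 Proof of Theorem 3.6

**Step 1: MDP construction.** There are $k$ groups of $L$ corridors, with one lock in each group. Both actions at the hub lead to a uniform one of the $kLT$ corridor states. In an ordinary corridor, action $1$ stays in place.

**Step 2: dataset construction.** The distribution $\nu$ spreads mass $1/C$ uniformly over the corridor pairs, and splits the rest evenly between the two hub pairs.

For any $J$, a process in (1) plays the target action with probability at least $1/2$ at every step. It therefore leaves a corridor within any $T$ steps with probability at least $2^{-T}$. So each corridor is occupied with probability at most $T2^T/(kL)$. Each corridor pair has mass $1/(2CkLT)$, and each hub pair has mass at least $1/4$. Hence $C_j\le2^{T+1}T^2C$ for all $j$.

**Step 3: the cost of a policy.** Let $\eta=L^{-1/(T+1)}$, so that $\eta^{-T}=\eta L\ge\sqrt L\ge2T$. Call a corridor *quiet* if $\widehat\pi(1|s)\le\eta$ at all its states, and *noisy* otherwise. Let $B$ count the noisy ordinary corridors, and let $Y$ count the quiet locks.

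From every state, the expected time to the hub is at least that of the target. A noisy ordinary corridor contains a state where the excess is at least $\eta$. At the first state of a quiet lock, the excess is at least $\eta^{-T}-T\ge\eta L/2$. Averaging over the $kLT$ states gives
$$\tau^{\widehat\pi}-\tau^{\pi^\star}\ge Z:=\frac\eta{2T}\Big(\frac B{kL}+\frac Yk\Big).$$
Since $Z\le1$ and $\tau^{\pi^\star}\le T$,
$$\mathrm{Gap}(\widehat\pi)\ge\frac Z{(T+1)(T+2)}.\tag{11}$$

**Step 4: the locks stay hidden.** Choose the locks independently and uniformly. Call a corridor *sampled* if some sample starts in it. Let $V$ count the sampled corridors and $W$ the sampled locks. Then
$$\mathbb EV\le\frac nC\le\frac{kL}8,\qquad \mathbb EW\le\frac n{CL}\le\frac k8.$$

A sample reveals the type of the corridor in which it starts, and nothing else about the instance. Condition on the data and on the algorithm's randomness. In a group whose lock was not sampled, the lock is uniform among the unsampled corridors. So each of them is the lock with probability at least $1/L$.

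At most $B+k$ corridors are noisy. Hence at least $kL-(B+k)-V-LW$ corridors are quiet, unsampled, and in such a group. Taking expectations,
$$\mathbb E\Big[\frac Yk+\frac B{kL}\Big]\ge1-\frac1L-\frac18-\frac18\ge\frac12.$$
Thus $\mathbb EZ\ge\eta/(4T)$, and (11) completes the proof. ∎
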